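# Ironing Random Graphs: A Sharp Threshold for the Discrete Ricci Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** The discrete Ricci flow rescales the edges of a graph in order to make its curvature constant. It has been proposed as a way to give large networks a geometry free of artifacts. A natural test is the Erdős–Rényi graph, which has no structure to find. We determine the limit curvature of the flow on the giant component of $G(n,c/n)$ for every $c>1$, and we prove that it has a single phase transition, at a mean degree $c_*\in(3.27,5.24)$. Below $c_*$, the curvature tends to $-(15+6\sqrt2)/19$, whatever the value of $c$, and a vanishing fraction of the edges carries almost all of the length. Above $c_*$, the curvature is strictly smaller, the lengths have a nondegenerate limit law, and a number of iterations independent of $n$ computes them to any given mean-square accuracy. The results concern the full nonlinear flow, without surgery.

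## 1 Introduction

Many methods of network analysis first assign lengths to the edges of a graph and then read structure from those lengths. Naama, Salamatian and Bronzino [1] propose to obtain the lengths by "ironing" the graph, that is, by running a discrete Ricci flow until the curvature is constant. Long edges are then read as bottlenecks or as a backbone.

Such a reading requires that the flow not create a backbone out of noise. The authors of [1] test this on an Erdős–Rényi graph of mean degree about $9.4$. After twenty iterations they find negative curvature and nearly uniform lengths, which they attribute to the statistical equivalence of the vertices.

This paper asks what an ironed random graph really looks like. The answer depends on a competition between the bulk of the graph and rare tree-like regions where the flow expands lengths unusually fast. The fastest trees are the $19$-regular ones. Put
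$$\lambda_*=\frac{15+6\sqrt2}{19}=1.23606\ldots$$
For the giant component of $G(n,c/n)$, our contributions are as follows.

1. **We determine the limit curvature.** It converges in probability to a constant $-\Lambda(c)$, given by a growth rate on a Galton–Watson tree (Theorem 6.2).
2. **We prove that there is one sharp threshold.** There is $c_*\in(3.27,5.24)$ with $\Lambda(c)=\lambda_*$ for $1<c\le c_*$ and $\Lambda(c)>\lambda_*$ for $c>c_*$ (Theorem 5.4).
3. **We show that ironing creates a false backbone below the threshold.** With the mean length normalized to $1$, all but $o(n)$ edges have length $o(1)$ (Theorem 6.3).
4. **We show that ironing is local above the threshold.** The lengths have a limit law with finite positive variance and no atom at $0$. They are computed to mean-square error $\varepsilon$ by $O(\log(1/\varepsilon))$ iterations (Theorem 6.4).

## 2 Motivation and background

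The curvature and the flow go back to Ollivier [2]. Lin, Lu and Yau [3] introduced the variant used here and estimated it on random graphs with unit lengths. Li and Münch [4] proved convergence of the discrete-time flow with surgery on a fixed finite graph. For stochastic block models of growing degree, Kotharkar [5] follows a related reweighting for a fixed number of steps. To our knowledge, the infinite-time curvature and metric have not been determined on a sparse random graph with cycles.

The closest work concerns trees. Bai, Cheng and Hua [6] showed that the constant curvature metric of a finite tree is the Perron vector of a *Ricci matrix*, and they bounded its top eigenvalue in terms of the degrees. We use their matrix and claim no novelty for the bound $\lambda_*$ on trees. For the adjacency matrix of sparse random graphs, eigenvector localization is known and is caused by vertices of very large degree [8]. The Ricci matrix is bounded, and the mechanism here is different.

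Two difficulties separate our problem from the tree case. First, attaching an edge can either raise or lower the top eigenvalue [7], so the usual monotone coupling does not give a unique threshold. Second, on a graph with cycles the flow is nonlinear. Even a cycle with many edges can become a shortcut when those edges shrink. Our tools include the cavity recursion of [9], a spine decomposition, and the Margulis–Russo differentiation formula.

We do not use the convergence theorem stated in [1], and we must allow zero lengths. Indeed, an edge whose endpoints have degree $2$ and a common neighbor has curvature $3/2$ in every metric, so constant curvature with positive lengths is often impossible.

## 3 Definitions

### 3.1 Discrete Ricci flow

Let $G=(V,E)$ be a finite connected simple graph with at least two edges, and let $d_x$ be the degree of $x$. Lengths $\ell\in[0,\infty)^E$ define a path pseudometric and an optimal transport cost $W_\ell$. Set
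$$\mu_x=\frac12\delta_x+\frac1{2d_x}\sum_{v\sim x}\delta_v,\qquad T\ell(xy)=W_\ell(\mu_x,\mu_y).$$
The Lin–Lu–Yau curvature $\kappa$ is twice the Ollivier curvature of idleness $1/2$ [10, Theorem 1.1]. Hence $T\ell=(1-\kappa/2)\ell$ when the lengths are distances, and $T$ is one step of the flow of [1]. We write $\hat\ell^k$ for $T^k\mathbf 1$ rescaled to have mean $1$.

The map $T$ is continuous, monotone and homogeneous, so $\|T^k\mathbf 1\|_\infty$ is submultiplicative. Define the growth rate and the *limit curvature* by
$$\rho(G)=\lim_k\|T^k\mathbf 1\|_\infty^{1/k},\qquad \kappa_\infty(G)=2-2\rho(G).$$
Monotonicity gives
$$0\ne\ell\ge0,\quad T\ell\ge\rho\ell\quad\Longrightarrow\quad\rho(G)\ge\rho. \tag{1}$$
Likewise, $\ell>0$ and $T\ell\le\rho\ell$ imply $\rho(G)\le\rho$.

An *ironed metric* is a vector $\ell\ge0$ of mean $1$ with $T\ell=\rho(G)\ell$. It has curvature $\kappa_\infty(G)$ on every edge of positive length. If $\hat\ell^k$ converges, its limit is an ironed metric. So is every positive metric of constant curvature and mean $1$.

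An ironed metric always exists. Brouwer's theorem gives a positive solution of $T\ell+\varepsilon\mathbf 1=\rho_\varepsilon\ell$ with mean $1$, and $\rho_\varepsilon\ge\rho(G)$. Let $\varepsilon\to0$ along a subsequence and use (1). Our results hold for all ironed metrics simultaneously.

### 3.2 The Ricci matrix

For $f:E\to\mathbb R$, put $S_x=\sum_{e\ni x}f(e)$ and
$$Rf(xy)=\frac{S_x-2f(xy)}{d_x}+\frac{S_y-2f(xy)}{d_y},\qquad M=I+\frac R2 .$$
The matrix $M$ is symmetric and nonnegative. Its entry for two edges meeting at $x$ is $1/(2d_x)$. At $xy$, its diagonal entry is $1-\frac1{2d_x}-\frac1{2d_y}$ and its row sum is $2-\frac1{d_x}-\frac1{d_y}$. Moreover,
$$\langle f,Rf\rangle=\sum_x\frac1{d_x}\Big(S_x^2-2\sum_{e\ni x}f(e)^2\Big). \tag{2}$$
The term at $x$ is at least $-\sum_{e\ni x}f(e)^2$, so the spectrum of $M$ lies in $[0,2]$. We write $R_B$ and $M_B$ for the principal submatrices on a set $B$ of edges.

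**Lemma 3.1.** *We have $T\ell\le M\ell$. Equality holds at $e=xy$ in each of these cases:*

*(a) $e$ is a bridge and $\ell$ is supported on bridges;*

*(b) $\ell\le1$ and every cycle through $x$ or $y$ has $\ell$-length at least $6$.*

*Proof.* Send mass $M(e,e)$ from $x$ to $y$, mass $1/(2d_x)$ into $x$ along each other edge at $x$, and mass $1/(2d_y)$ out of $y$ along each other edge at $y$. This transports $\mu_x$ to $\mu_y$ at cost $M\ell(e)$. The net flow across a bridge is forced, which gives (a).

In case (b), the edges at $x$ and $y$ form a tree. A path in this tree has length at most $3$. Together with a shorter path between its ends, it would contain a cycle through $x$ or $y$ of length less than $6$. So the tree is isometrically embedded, and the same transport is optimal. ∎

We use the constants
$$\alpha=\frac{3\sqrt2-1}{19}=0.17066\ldots,\qquad \beta=\frac{16+3\sqrt2}{19}=1.06540\ldots,\qquad \rho_*=1+\frac{\lambda_*}2.$$
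They satisfy $\alpha+\beta=\lambda_*$ and $\beta-\alpha=17/19$.

**Lemma 3.2.** *For every integer $d\ge1$,*
$$\frac1{\alpha d+2}+\frac{d-1}{\beta d+2}\le1, \tag{3}$$
*with equality only for $d=19$. Consequently, for real $f_1,\dots,f_d$,*
$$\frac1d\Big(\big(\textstyle\sum_i f_i\big)^2-2\sum_i f_i^2\Big)\le\alpha f_1^2+\beta\sum_{i\ge2}f_i^2. \tag{4}$$

*Proof.* Inequality (3) is equivalent to $\alpha(\beta-1)d^2+(3\alpha+\beta-2)d+4\ge0$. The roots of this quadratic are $19$ and $76/(21-12\sqrt2)=18.86\ldots$ Cauchy–Schwarz then gives (4). ∎

Let $B$ be a finite connected set of edges in a tree, rooted at a vertex of $B$. Apply (4) to the Perron vector of $R_B$ at each vertex, listing the parent edge first. At the root we use the coefficient $\beta$ on every edge, and the inequality is strict. By (2), the top eigenvalue of $R_B$ is less than $\lambda_*$.

This bound is sharp. On $r$ generations of a branch of the $19$-regular tree, let $f=18^{-j/2}$ on generation $j$. Then $Rf=\lambda_*f$ in generations $2,\dots,r-1$, and the Rayleigh quotient of $f$ is $\lambda_*-O(1/r)$.

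### 3.3 The random graph

Fix $c>1$. Let $\mathbb G=G(n,c/n)$, and let $G_n$ be its largest component, with edge set $E_n$. We write *whp* for "with probability tending to $1$". Constants may depend on $c$. Let $\mathbb T$ consist of two independent Poisson$(c)$ Galton–Watson trees whose roots are joined by an edge $o$. We use three known facts.

* **(F1)** Rooted at a uniform edge, $\mathbb G$ converges locally in probability to $\mathbb T$, and $G_n$ converges to $\mathbb T$ conditioned to be infinite. Whp $G_n$ has $(\zeta+o(1))n$ vertices, where $\zeta=1-e^{-c\zeta}>0$, and the other components have size $O(\log n)$. Also whp, $\mathbb G$ has at most $cn$ edges and maximum degree at most $\log n$. See [11].
* **(F2)** For each $\eta>0$ there is $\varepsilon>0$ such that whp every set of $s\le2\varepsilon n$ vertices spans at most $(1+\eta)s$ edges. This is the standard first-moment bound.
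* **(F3)** For each $\eta>0$ there is $\delta>0$ such that whp every partition of $V(G_n)$ into two parts of size at least $\eta n$ is crossed by at least $\delta n$ edges. This is due to Luczak and McDiarmid [12].

A *chain* is a path in the line graph. Distances and balls of edges also refer to the line graph.

**Lemma 3.3.** *For each $\eta>0$ there are $\delta,K>0$ such that whp the following hold.*

*(a) Any two subsets of $E_n$ of size at least $\eta n$ are joined by $\delta n$ disjoint chains. Each has at most $K$ edges and meets only vertices of degree at most $K$.*

*(b) Let $f\ge0$ on $E_n$. Suppose that $f(e)\ge f(e')/(8d_x)$ whenever $e,e'$ meet at $x$ and both avoid an exceptional set of at most $\sqrt n$ edges. If $f\ge s$ on $\eta n$ edges, then $f\ge s(8K)^{-K}$ on all but $\eta n$ edges.*

*Proof.* Suppose that fewer than $4\delta n\le\eta n/2$ edges meet all chains between the two sets. After deleting them, the remainders of the two sets lie in disjoint unions of components. Each remainder covers linearly many vertices, by (F2). For small $\delta$ this contradicts (F3).

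Menger's theorem therefore gives $4\delta n$ disjoint chains. At most $cn/K$ of them have more than $K$ edges. For large $K$, at most $\delta n$ meet a vertex of degree above $K$, by (F1). This proves (a). If (b) failed, one of the chains from $\{f\ge s\}$ to $\{f<s(8K)^{-K}\}$ would avoid the exceptional set, which is impossible. ∎

Put $a_k=\mathbb E[M^k\mathbf 1(o)]$, computed on $\mathbb T$. By (F1), $a_k$ is the limit of $\langle\mathbf 1,M^k\mathbf 1\rangle/|E(\mathbb G)|$. It is thus the $k$th moment of a probability measure on $[0,2]$. Hence $a_k^{1/k}$ and $a_{k+1}/a_k$ increase to a common limit $\rho_c$. We define
$$\Lambda(c)=2\rho_c-2 .$$
Every finite edge-rooted tree occurs as $\mathbb T$ with positive probability, so the sharpness of $\lambda_*$ gives $\rho_c\ge\rho_*$. Also $a_1\ge2-2/c$. Therefore
$$\Lambda(c)\ge\max\{\lambda_*,\,2-4/c\}. \tag{5}$$

## 4 Discrete Ricci flow on trees

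### 4.1 The recursion

Fix $\lambda\ge\lambda_*$. Consider a vertex of degree $d$ with one parent edge and with children carrying values $z_1,\dots,z_{d-1}\in[-\infty,\alpha]$. Define
$$u_i=\frac1{\lambda-z_i+2/d},\qquad A=d-\sum_iu_i,\qquad t_i=\frac{u_i}A,\qquad F(z_1,\dots,z_{d-1})=\frac1A-\frac2d. \tag{6}$$
The vertex receives the value $F$. By (3),
$$-\frac1d\le F\le\alpha,\qquad t_i\le\tau_d:=\frac1{(\beta-1)d+3}<\frac13 .$$
Each $t_i$ increases in every $z_j$, and $\partial F/\partial z_i=t_i^2$. In particular, $F$ is increasing and convex in each variable.

The recursion solves the eigenvalue equation. If a function $h$ is $1$ on the parent edge and $t_i$ on the $i$th child edge, then $(S_x-2h)/d$ equals $F$ on the parent edge and $(\lambda-z_i)t_i$ on the $i$th child edge.

Let $B$ be a finite connected set of edges containing $o=xy$. With $\rho=1+\lambda/2$, its Green function is
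$$g_B=(\lambda-R_B)^{-1}=\tfrac12\sum_{j\ge0}\rho^{-j-1}M_B^j. \tag{7}$$
Orient the tree away from $o$, and give the value $-\infty$ to the lower endpoints of edges outside $B$. Let $h(e)$ be the product of the factors $t$ from $o$ to $e$. The preceding identities give
$$g_B(o,e)=\frac{h(e)}{\lambda-z_x-z_y},\qquad \frac12\le\lambda-z_x-z_y\le\lambda+2. \tag{8}$$

Now take $\lambda=\lambda_*$, consider one side of $o$, and give the value $\alpha$ to every vertex of generation $k$. The endpoint of $o$ is generation $0$. Let $Z_k$ be the sum of $h$ over the edges entering generation $k$. Let $Y_k(o)$ be the sum of $Z_k$ over the two sides of $o$. By monotonicity, for every $B$,
$$\sum_{e\in B:\ \operatorname{dist}(o,e)=k}g_B(o,e)\le2Y_k(o). \tag{9}$$
Monotonicity also gives
$$Z_{r+k}\le\sum_{v\text{ in generation }r}h_r(v)\,Z_k^{(v)}, \tag{10}$$
where $h_r(v)\le1/3$ are the summands of $Z_r$ and $Z_k^{(v)}$ is computed below $v$. On $\mathbb T$, given the first $r$ generations, the $Z_k^{(v)}$ are independent copies of $Z_k$. We can therefore define
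$$m(c)=\lim_k(\mathbb EZ_k)^{1/k}=\inf_k(\mathbb EZ_k)^{1/k}.$$
Considering the event that the first $k$ generations form a path shows that $m(c)>0$.

### 4.2 Three properties of the branching rate

**Lemma 4.1.** *If $m(c)<1$, there are $r\ge1$ and $\theta<1$ such that $\mathbb EZ_{jr}^p\le C_p\theta^{pj}$ for all integers $p,j\ge1$.*

*Proof.* Choose $r$ with $\mu=\mathbb EZ_r<1$, and choose $\theta\in(\max\{\mu,1/3\},1)$. The case $p=1$ follows from (10). For $p\ge2$, expand the $p$th power of (10). Since $Z_r$ has all moments, induction on $p$ gives
$$\mathbb EZ_{(j+1)r}^p\le3^{1-p}\mu\,\mathbb EZ_{jr}^p+C\theta^{pj}.$$
The claim follows because $3^{1-p}\mu<\theta^p$. ∎

**Lemma 4.2.** *If $m(c)>1$, then $\Lambda(c)>\lambda_*$.*

*Proof.* We show that the recursion forgets its boundary values, uniformly over trees. Let unmarked symbols refer to the recursion defining $Z_k$.

The quantity $\alpha-F(\alpha,\dots,\alpha)$ vanishes at $d=19$, where $(d-1)\tau_d^2=1$. For all other $d$ it is bounded away from $0$, by Lemma 3.2 and its limit $\alpha$ as $d\to\infty$. Since $(d-1)\tau_d^2$ is bounded, there is $C$ with
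$$\sum_it_i^2\le1+C\big(\alpha-F(\alpha,\dots,\alpha)\big).$$
The partial derivatives of $F$ increase in all variables, so
$$\sum_it_i^2(\alpha-z_i)\le F(\alpha,\dots,\alpha)-F(z_1,\dots,z_{d-1}).$$
Thus the vertex weights $w=1+C(\alpha-z)\in[1,1+2C]$ satisfy $\sum_it_i^2w_i\le w$.

Let tildes refer to the recursion in (8) with $\lambda=\lambda_*+\eta$, where $0<\eta\le1$ and $B$ is the ball of radius $k$. The differences $\Delta=z-\tilde z\ge0$ satisfy
$$\Delta=\sum_it_i\tilde t_i(\Delta_i+\eta)\le\sum_it_i^2\,\frac{\Delta_i+\eta}{1+(\Delta_i+\eta)/4},$$
because $\tilde A\ge A$ and $u_i\ge1/4$. By induction, $\Delta\le y_jw$ in generation $k-j$, where
$$y_0=2,\qquad y_{j+1}=\frac{y_j+\eta}{1+(y_j+\eta)/4}.$$
This sequence decreases, and for $\eta=0$ it tends to $0$. Given $s>0$, we can therefore choose $\eta$ and $r$ so that $\Delta+\eta\le s$ outside the last $r$ generations.

If $\Delta_i+\eta\le s$ for all children of a vertex, then $\tilde u_i\ge u_i/(1+s)$. Also $\tilde A\le A+ds\le(1+17s)A$, since $A\ge d(1-1/\beta)\ge d/17$. Hence $\tilde t_i\ge(1+17s)^{-2}t_i$. In the last $r$ generations the same bound holds with $3$ in place of $s$.

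Choose $s$ with $(1+17s)^2<m(c)$. By (8), $\mathbb E\sum_eg_B(o,e)\to\infty$ as $k\to\infty$. By (7), $\sum_j\rho^{-j}a_j=\infty$ for $\rho=\rho_*+\eta/2$. So $\rho_c\ge\rho>\rho_*$. ∎

**Lemma 4.3.** *The function $m$ is strictly increasing on $[13/4,21/4]$.*

The proof is in Appendix A.

## 5 The threshold

In this section, $M$ and $R$ are the matrices of the whole graph $\mathbb G$. The first lemma says that a function growing faster than any tree allows must be spread out.

**Lemma 5.1.** *For each $\eta>0$ there are $\varepsilon,\gamma,C>0$ such that whp:*

*(a) every $f$ supported on at most $\varepsilon n$ edges satisfies $\langle f,Mf\rangle\le(\rho_*+\eta/2)\|f\|_2^2$;*

*(b) every $f\ge0$ with $\|f\|_1=n$ and $Mf\ge(\rho_*+\eta)f$ satisfies $\|f\|_2^2\le Cn$, and $f\ge1/(2c)$ on at least $\gamma n$ edges.*

*Proof.* By (F2) and the fractional form of Hall's theorem, each edge of the support can split a weight $1/(1+\eta)$ between its endpoints so that each vertex receives at most $1$. At each vertex, average (4) using these weights to select the first edge. For the remaining weight, use the coefficient $\beta$ on all edges. In (2), each $f(e)^2$ then receives the coefficient
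$$2\beta-\frac{\beta-\alpha}{1+\eta}\le\lambda_*+\eta.$$
This proves (a).

For (b), put $h=(f-1/\varepsilon)_+$, which is supported on at most $\varepsilon n$ edges. We have $Mh\ge(\rho_*+\eta)h-2/\varepsilon$. Pairing with $h$ and using (a) gives $\frac\eta2\|h\|_2^2\le2n/\varepsilon$. Since $\|f-h\|_2^2\le n/\varepsilon$, the norm bound follows. The edges with $f\ge1/(2c)$ carry mass at least $n/2$, so by Cauchy–Schwarz there are at least $n/(4C)$ of them. ∎

**Lemma 5.2.** *The top eigenvalue $\rho_1$ of $M$ converges in probability to $\rho_c$.*

*Proof.* For each fixed $k$, $\rho_1^k\ge a_k-o(1)$ whp. This gives the lower bound. If $\rho_1\ge\rho_c+\eta$, then Lemma 5.1(b) applies to a nonnegative top eigenvector $f$, and
$$\langle\mathbf 1,M^k\mathbf 1\rangle\ge\rho_1^k\frac{\|f\|_1^2}{\|f\|_2^2}\ge(\rho_c+\eta)^k\frac nC .$$
The left side is whp at most $cn(\rho_c^k+o(1))$. This is a contradiction for large fixed $k$. ∎

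**Lemma 5.3.** *Suppose that $m(c)<1$. For each $\varepsilon>0$ there is $\delta>0$ such that whp every $f\ge0$ with $\|f\|_1\le cn$ and $Rf\ge(\lambda_*-\delta)f$ is at most $\varepsilon$ on all but $\varepsilon n$ edges.*

*Proof.* Take $r,\theta$ from Lemma 4.1, fix $\vartheta\in(\theta,1)$, and let $k=jr$. Call an edge $o$ *good* if its ball of radius $3k+1$ is a tree with at most $K$ edges, and every edge $e$ at distance $k$ from $o$ has $Y_k(e)\le\vartheta^j$.

Let $N_k$ be the number of edges at distance $k$ from the root of $\mathbb T$. Count the pairs $(o,e)$ from the side of $e$ and use (F1). The proportion of edges that satisfy the first condition but not the second is at most
$$\mathbb E\big[N_k\mathbf 1\{Y_k>\vartheta^j\}\big]+o(1).$$
Since $\mathbb EN_k^2=O(c^{2k})$, Cauchy–Schwarz and Lemma 4.1 with large $p$ show that this expectation tends to $0$ as $j\to\infty$. Choose $j$, and then $K$, so that $8c\vartheta^j\le\varepsilon^2/4$ and whp all but $\varepsilon n/2$ edges are good.

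Let $o$ be good and let $B$ be its ball of radius $k-1$. On $B$ we have $(\lambda_*-R_B)f\le\delta f+R(f\mathbf 1_{B^c})$. Apply $g_B$ at $\lambda_*$, whose entries lie in $[0,2]$ by (8). This gives
$$f(o)\le2\delta\sum_{e\in B}f(e)+\sum_{\operatorname{dist}(o,e)=k}H(o,e)f(e),\qquad H(o,e)=\sum_{e'\in B}g_B(o,e')R(e',e).$$
Let $B'$ be the ball of radius $2k$ about $e$. Splitting the walks in (7) at their first exit from $B$ gives
$$g_{B'}(o,e)\ge H(o,e)\,g_{B'}(e,e)\ge H(o,e)/4 .$$
By symmetry and (9), the sum of $H(o,e)$ over good $o$ is at most $8\vartheta^j$. Each edge lies in at most $K$ of the balls $B$. Hence
$$\sum_{o\text{ good}}f(o)\le(2\delta K+8\vartheta^j)cn\le\varepsilon^2n/2$$
for small $\delta$. Markov's inequality finishes the proof. ∎

**Theorem 5.4.** *There is $c_*\in(3.27,5.24)$ such that $\Lambda(c)=\lambda_*$ for $1<c\le c_*$ and $\Lambda(c)>\lambda_*$ for $c>c_*$. Moreover, $m(c)<1$ for $1<c<c_*$.*

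*Proof.* If $m(c)<1$, then $\Lambda(c)=\lambda_*$. Otherwise, by Lemma 5.2, a nonnegative top eigenvector would satisfy the incompatible conclusions of Lemmas 5.1(b) and 5.3.

Define $c_*=\sup\{c\le21/4:m(c)<1\}$. By Jensen's inequality,
$$m(c)\le\mathbb EZ_1=\mathbb E[(d-1)\tau_d]\le\frac{c}{(\beta-1)(c+1)+3}.$$
This is less than $1$ for $c<(\beta+2)/(2-\beta)=3.279\ldots$ By (5), $c_*\le4/(2-\lambda_*)=5.236\ldots$

Lemma 4.3 now gives $m<1$ on $(1,c_*)$ and $m>1$ on $(c_*,21/4]$. Lemma 4.2 covers the second interval, and (5) covers $c>21/4$. Finally, each $a_k$ is continuous in $c$, so the bounds $a_k\le\rho_*^k$ extend to $c=c_*$. ∎

## 6 Convergence and localization

### 6.1 The limit curvature

To pass from $M$ to $T$, we construct rapidly growing lengths for which almost no cycle is a shortcut.

**Lemma 6.1.** *If $c\ge13/4$ and $\rho_*<\rho<\rho_c$, then whp there is a nonzero $\ell\ge0$ on $E_n$ with $T\ell\ge\rho\ell$.*

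*Proof.* **Step 1: bounded subsolutions.** Let $N$ be a symmetric nonnegative matrix on a set of edges, with row sums at most $2$. Let $\ell_N$ be the pointwise supremum of all $[0,1]$-valued $f$ with $Nf\ge\rho f$, extended by zero. Then $\ell_N$ increases with $N$, and maximality gives
$$\ell_N=\min\{1,N\ell_N/\rho\}. \tag{11}$$
A maximizer of $\langle f,(N-\rho)f\rangle$ over $[0,1]$-valued $f$ satisfies $Nf\ge\rho f$, by the first-order conditions. Therefore
$$2\|\ell_N\|_1\ge\max_{0\le f\le1}\langle f,(N-\rho)f\rangle. \tag{12}$$

Call a cycle *short* if it has fewer than $L_0=\lfloor\log\log\log n\rfloor$ edges. Let $X$ be the set of edges with an endpoint on a short cycle. Take $\ell=\ell_N$ for $N=M_{E(\mathbb G)\setminus X}$. We will show that $\ell$ is nonzero on $E_n$ and that every cycle which is not short has $\ell$-length at least $6$. Lemma 3.1(b) then gives $T\ell=M\ell\ge\rho\ell$ off $X$, while $\ell=0$ on $X$.

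**Step 2: paths to be tested.** Put $L_1=\lceil2\log n\rceil$. A *test* is a cycle with $L\in[L_0,L_1]$ edges or a path with $L=L_1$ edges. It suffices to show that every test has $\ell$-length at least $6$. Orient each test, and write $e_x$ for its edge starting at $x$.

The expected numbers of cycles and paths with $L$ edges are at most $c^L$ and $nc^L$. First-moment bounds show that whp:

* at most $\sqrt{\log n}$ vertices lie on short cycles;
* no two cycles with at most $(\log n)^{2/3}$ edges meet;
* the $L$ initial vertices of any test have total degree at most $K_0L$, for a constant $K_0$.

For the last bound, the number of further edges at these vertices is dominated by $\mathrm{Bin}(Ln,c/n)$. It exceeds a large enough multiple of $L$ with probability at most $(2c)^{-L}$.

The first two bounds imply that each test has $o(L)$ edges in $X$. So a test of $\ell$-length less than $6$ has a set $J$ of at least $0.9L$ initial vertices with
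$$e_x\notin X,\qquad d_x\le20K_0,\qquad\ell(e_x)<L^{-1/2}\qquad(x\in J). \tag{13}$$
In particular, $J$ meets no short cycle.

**Step 3: a comparison that hides the neighbors of $J$.** Let $\xi_v$ be independent Bernoulli$(\varepsilon)$ variables. For a vertex set $J$, let $\mathbb G'=\mathbb G-J$, with degrees $d'_v$. For $v\notin J$, put
$$b_v=\max\{\xi_v,\ \text{number of neighbors of }v\text{ in }J\}.$$
Define a matrix $N_J$ on the edges of $\mathbb G'$ that meet no short cycle of $\mathbb G'$. Its entry for two edges meeting at $v$ is $1/(2(d'_v+b_v))$, and its diagonal entry at $vw$ is $1-\frac1{2d'_v}-\frac1{2d'_w}$. Set
$$U_J=\{v\notin J:\ b_v=1,\ d'_v\le K,\ \ell_{N_J}(e)\ge\delta\text{ for some }e\ni v\}.$$
This set is determined by $\mathbb G'$ and $(b_v)$. We claim that, for suitable constants $\varepsilon,\delta,K$, whp
$$\ell\ge\ell_{N_J}\quad\text{and}\quad|U_J|\ge0.91\,\varepsilon n \tag{14}$$
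for every $J$ of size at most $L_1$ that meets no short cycle.

For such $J$, the matrix $N_J$ is indexed by $E(\mathbb G')\setminus X$, which omits fewer than $\sqrt n$ edges of $\mathbb G$. Since $d_v\le d'_v+b_v\le2d_v$, we have $N_J\le M$, and $N_J\ge M/2$ off the diagonal. This gives $\ell\ge\ell_{N_J}$. By (11), both functions satisfy the neighbor inequality in Lemma 3.3(b) on their index sets.

Choose $k$ with $a_{2k+1}>\rho a_{2k}$, and put $f=2^{-k}M^k\mathbf 1\le1$. Whp $\langle f,(M-\rho)f\rangle\ge2\gamma n$ for a constant $\gamma>0$. Set $f$ to zero on $X$, on the edges at $J$, and on the edges at vertices with $b_v>0$. Whp these are at most $2c\varepsilon n+o(n)$ edges, and each lowers the quadratic form by at most $4$. On the remaining edges $N_J=M$. For small $\varepsilon$, (12) therefore gives $\|\ell_{N_J}\|_1\ge\gamma n/2$.

We have $M\ell_{N_J}\ge\rho\ell_{N_J}$, so $\ell_{N_J}$ vanishes off $G_n$ by Lemma 5.1(a). It is at least $\gamma/(4c)$ on $\gamma n/4$ edges. Taking $J=\emptyset$ shows that $\ell\ne0$ on $E_n$.

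By Lemma 3.3(b), for some $\delta>0$ we have $\ell_{N_J}\ge\delta$ on all but $\varepsilon n/200$ edges of $G_n$. Since $\zeta>0.95$ for $c\ge13/4$, whp at least $0.94\varepsilon n$ vertices of $G_n$ have $\xi_v=1$. Discard those meeting an edge with $\ell_{N_J}<\delta$, those of degree above $K$, and those in or adjacent to $J$. For large $K$ this removes at most $0.03\varepsilon n$ vertices, proving (14).

**Step 4: the union bound.** Suppose that (13) and (14) hold. If $x\in J$ had a neighbor $v\in U_J$, then $xv\notin X$, and two uses of the neighbor inequality would give
$$\ell(e_x)\ge\frac{\delta}{64(K+1)\cdot20K_0}.$$
This contradicts (13) for large $n$. So there is no edge between $J$ and $U_J$.

Now fix a possible test $P$ in the complete graph, and a set $J$ of at least $0.9L$ of its initial vertices. Condition on $P\subset\mathbb G$, on $\mathbb G'$ and on $(b_v)$. The vertices of $U_J\setminus V(P)$ have conditionally independent neighborhoods in $J$. With $p=c/n$ and $j=|J|$, each neighborhood is empty with probability
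$$\frac{\varepsilon(1-p)^j}{\varepsilon(1-p)^j+jp(1-p)^{j-1}}\le\frac1{1+jp/\varepsilon}.$$
If $|U_J|\ge0.91\varepsilon n$, they are all empty with probability at most $e^{-0.8cL}$, for large $n$. There are at most $2^L$ choices of $J$, and $2ce^{-0.8c}<1/2$ for $c\ge13/4$. The total probability is thus at most
$$\sum_{L\ge L_0}2^{-L}+n2^{-L_1}=o(1).\qquad∎$$

**Theorem 6.2.** *For every $c>1$, $\kappa_\infty(G_n)\to-\Lambda(c)$ in probability. In particular,*
$$\kappa_\infty(G_n)\longrightarrow-\frac{15+6\sqrt2}{19}\qquad\text{if and only if}\qquad c\le c_*.$$

*Proof.* Lemma 3.1 gives $T^k\mathbf 1\le M^k\mathbf 1$, so $\rho(G_n)\le\rho_c+o(1)$ by Lemma 5.2. For $c>c_*$, the matching lower bound follows from Lemma 6.1 and (1).

Let $c\le c_*$. By (F1), for each fixed $r$ the graph $G_n$ whp contains a complete $18$-ary tree of depth $r+1$, attached by a bridge at its root. Let $B$ be its first $r$ generations of edges, and let $\ell$ be the Perron vector of $M_B$, extended by zero. By Lemma 3.1(a) and the sharpness of $\lambda_*$, we have $T\ell\ge(\rho_*-O(1/r))\ell$. Apply (1). ∎

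### 6.2 The ironed metrics

Every ironed metric satisfies
$$M\ell\ge T\ell=\rho(G_n)\ell. \tag{15}$$

**Theorem 6.3.** *Let $1<c<c_*$ and $\varepsilon>0$. Whp, in every ironed metric of $G_n$, at most $\varepsilon n$ edges have length above $\varepsilon$. These edges carry at least a fraction $1-\varepsilon$ of the total length.*

*Proof.* By Theorems 5.4 and 6.2 and by (15), Lemma 5.3 applies to $\ell$ extended by zero. The edges of length at most $\varepsilon$ have total length at most $\varepsilon|E_n|$. ∎

**Theorem 6.4.** *Let $c>c_*$. There are $C$ and $\theta<1$ such that, for each fixed $k$, whp every ironed metric of $G_n$ satisfies*
$$\frac1{|E_n|}\sum_{e\in E_n}\big(\ell(e)-\hat\ell^k(e)\big)^2\le C\theta^k. \tag{16}$$
*The empirical law of its lengths converges in probability, in quadratic Wasserstein distance, to a deterministic law $\pi_c$. This law has mean $1$, finite positive variance, and no atom at $0$.*

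*Proof.* Let $\rho_1>\rho_2$ be the two largest eigenvalues of $M$ on $G_n$, and let $\psi$ be the Perron vector of mean $1$. By Lemmas 5.1 and 5.2, $\rho_1\to\rho_c$ and $\|\psi\|_2^2=O(n)$. By Lemmas 5.1(b) and 3.3(b), for each $\eta>0$ there is $s>0$ such that whp
$$s\le\psi\le1/s\quad\text{on all but }\eta n\text{ edges}. \tag{17}$$

*The spectral gap.* We show that $\rho_1-\rho_2$ is whp bounded below. We may assume $\rho_2\ge(\rho_*+\rho_c)/2$. A second eigenvector $\phi$ has nonzero positive and negative parts, and $M\phi_\pm\ge\rho_2\phi_\pm$. Apply Lemma 5.1(b) to both. Then $f=n\phi_+/\|\phi_+\|_1$ satisfies $\|f\|_2^2\le Cn$, is at least $1/(2c)$ on $\gamma n$ edges, and vanishes on $\gamma n$ edges. Moreover,
$$Cn(\rho_1-\rho_2)\ge\langle f,(\rho_1-M)f\rangle=\sum_{\{e,e'\}}M(e,e')\psi(e)\psi(e')\Big(\frac{f(e)}{\psi(e)}-\frac{f(e')}{\psi(e')}\Big)^2.$$
Join the two sets by the $\delta n$ chains of Lemma 3.3(a). By (17), at least half of them have $s\le\psi\le1/s$ throughout, for a constant $s$. Along each such chain, $f/\psi$ falls from at least $s/(2c)$ to $0$ in at most $K$ steps. Each therefore contributes at least a positive constant to the sum, which proves the gap.

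*Comparison with the flow.* By (15) and Theorem 6.2, $\langle\ell,(\rho_1-M)\ell\rangle=o(\|\ell\|_2^2)$. By Lemma 5.1(b), $\|\ell\|_2^2=O(n)$. The gap and the equality of the means now give $\|\ell-\psi\|_2^2=o(n)$.

The coefficient $\langle\mathbf 1,\psi\rangle/\|\psi\|_2^2$ is bounded below. So the gap also shows that $M^k\mathbf 1$, rescaled to mean $1$, is within squared distance $C\theta^kn$ of $\psi$.

For fixed $k$, we have $T^k\mathbf 1(e)=M^k\mathbf 1(e)$ whenever a sufficiently large fixed ball about $e$ is a tree. To see this by induction, note that $T^k\mathbf 1\le2^k$ and $M^k\mathbf 1\ge2^{-k}$ on $G_n$. If the ball is large enough, every cycle through an endpoint of $e$ contains $6\cdot4^k$ edges where equality holds at step $k$. Lemma 3.1(b), applied to $2^{-k}T^k\mathbf 1$, gives the next step. By (F1), only $o(n)$ edges are exceptional, and (16) follows.

*The limit law.* By (F1), the empirical law of $\hat\ell^k$ has a deterministic limit. By (16), these limits form a Cauchy sequence in quadratic Wasserstein distance. Their limit $\pi_c$ is also the limit for $\ell$ and for $\psi$. It has no atom at $0$, by (17). If its variance were zero, we would have $\|M\mathbf 1-\rho_1\mathbf 1\|_2^2=o(n)$. This is false, because $M\mathbf 1(xy)=2-1/d_x-1/d_y$ has a nondegenerate limit law. ∎

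## 7 Conclusion

Statistical equivalence of the vertices does not make an ironed graph homogeneous. Above $c_*$, the bulk determines the metric and few iterations suffice. This is qualitatively consistent with the experiment in [1], whose mean degree lies in this range. Below $c_*$, the curvature is that of the extremal trees, and the length concentrates on a vanishing fraction of the edges. A backbone extracted from the limit metric of a very sparse network should therefore be compared with that of a random graph.

We have not determined the metric at $c=c_*$, the exact value of $c_*$, or the rate of convergence in $n$. The trees used below the threshold are extremely rare, so convergence there may be very slow.

## Appendix A. Proof of Lemma 4.3

Throughout, $\lambda=\lambda_*$ and $13/4\le c\le21/4$. Increasing $c$ creates more paths to generation $k$, but it can reduce the weight of each path. We show that the first effect is larger.

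Let $\nu_r$ be the law of the value at the root of a Poisson$(c)$ tree whose generation $r$ has value $\alpha$. Let $\dot\nu_r$ be its derivative in $c$, which exists in total variation by induction on $r$. Suppose that $\Phi$ is a bounded symmetric function of a Poisson$(c)$ number of independent values of law $\nu_r$. Write $\Phi^z$ for its value after adding one more argument $z$. Differentiating the Poisson series gives
$$\frac d{dc}\mathbb E\Phi=\int\mathbb E[\Phi^z-\Phi]\,\nu_r(dz)+c\int\mathbb E\Phi^z\,\dot\nu_r(dz). \tag{18}$$

Primes denote quantities after a child is added to a vertex of degree $d$. The new child has index $0$. Put $\delta=\frac2{d(d+1)}$. For existing values $z_i\le\lambda_*-1$, a range that includes $\alpha$, we have
$$u_i\le\frac d{d+2},\qquad\frac{u_i'}{u_i}=1+\delta u_i'\le1+\frac2{d(d+3)},\qquad u_i'-u_i\le\frac2{(d+2)(d+3)}. \tag{19}$$

### A.1 The mean value of a new child

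All values are at least $-1$. For $d\ge2$ this gives
$$A\le d\Big(1-\frac{d-1}{(\lambda_*+1)d+2}\Big)\le\frac{6d}7,$$
so $F\ge-5/(6d)$. For $d=1$ we have $F=-1$. Since $\mathbb E[1/d]\le1/c$,
$$\int z\,\nu_r(dz)\ge-\frac5{6c}-\frac{e^{-c}}6>-0.263>z_\circ:=\lambda_*-\frac32. \tag{20}$$
By Jensen's inequality, $\int\varphi\,d\nu_r\ge\varphi(z_\circ)$ for every increasing convex $\varphi$. A new child of value $z_\circ$ has $1-u_0'=\frac{d+5}{3d+7}$.

### A.2 The effect of a new child on its parent

We claim that
$$F-F^{z_\circ}\le\frac{(d-5)_+}{150}. \tag{21}$$
The left side is $1/A-1/A'-\delta$. Where it is positive, we have $A'/A>1+\delta A'\ge u_i'/u_i$, so its partial derivatives $t_i^2-t_i'^2$ are positive. Its positive part is therefore largest when all $z_i=\lambda_*-1$. There,
$$A=\frac{3d}{d+2},\qquad A'=\frac{2(d+1)(5d+11)}{(d+3)(3d+7)},$$
$$F-F^{z_\circ}=\frac{(d-5)(d+1)(d+8)-48}{6d(d+1)(5d+11)}.$$
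This is negative for $d\le5$. For $d=6$ it is $50/10332<1/150$, and for $d=7$ it is $192/15456<2/150$. For $d\ge8$, use $25(d+8)\le d(5d+11)$. This proves (21).

### A.3 The effect of $c$ on the law of a value

We claim that every increasing convex $L$-Lipschitz function $\varphi$ on $[-1,\alpha]$ satisfies
$$\int\varphi\,d\dot\nu_r\ge-0.021L. \tag{22}$$
Let $d-1$ be Poisson$(c)$ with $c\le21/4$. Then
$$\mathbb E(d-5)_+=c-4+e^{-c}\big(4+3c+c^2+c^3/6\big)\le1.65.$$
Also $\tau_d^{-2}\ge9.39+0.4(d-1)$, so Jensen's inequality gives
$$c\,\mathbb E\tau_{d+1}^2=\mathbb E[(d-1)\tau_d^2]\le\frac c{9.39+0.4c}\le0.46 .$$

We prove (22) by induction, starting from $\dot\nu_0=0$. Apply (18) to $\Phi=\varphi\circ F$. By (20) and (21), the first term is at least $-0.011L$. The function $z\mapsto\mathbb E\Phi^z$ is increasing and convex, with Lipschitz constant at most $L\,\mathbb E\tau_{d+1}^2$. So the second term is at least $-0.021\cdot0.46L$. Their sum is at least $-0.021L$.

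### A.4 The weight of a path

By the Poisson spine decomposition, $\mathbb EZ_k=c^k\,\mathbb E\prod t$. The product runs along a fixed path with edges $e_0,\dots,e_k$. The vertex $x_j$ between $e_j$ and $e_{j+1}$ has a Poisson$(c)$ number of side children, with independent values of law $\nu_{k-j-1}$. Put
$$\Pi=\frac{\prod t}{\beta-z_{x_0}}.$$
The denominator lies in $[1/2,3]$, so $m(c)=\lim_k(c^k\mathbb E\Pi)^{1/k}$.

To isolate one vertex, form a tridiagonal matrix $Q$ on $e_0,\dots,e_k$ as follows. Start with $\lambda_*I$ and subtract $\alpha$ from the first and last diagonal entries. For each $x_j$, of degree $d$, subtract on $(e_j,e_{j+1})$ the block
$$\frac1{d-\sum_{\rm side}u_i}\begin{pmatrix}1&1\\1&1\end{pmatrix}-\frac2dI .$$
Gaussian elimination from either end is the recursion (6), and $\Pi=Q^{-1}(e_0,e_k)$. Now eliminate from both ends toward $x_j$ and invert the remaining $2\times2$ matrix. This shows that $\Pi$ is a positive factor independent of the side children of $x_j$, multiplied by
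$$\Gamma=\frac{u_1u_2}D,\qquad D=\sum_{i=1}^d(1-u_i).$$
Here $d\ge2$, and the indices $1,2$ refer to the two path directions. Their values lie in $[-1/2,\alpha]$. The function $\Gamma^z$ is increasing and convex in $z$. We claim that
$$\Gamma^{z_\circ}\ge\frac67\Gamma,\qquad\frac{\partial\Gamma^z}{\partial z}\le0.4\,\Gamma\quad(-1\le z\le\alpha). \tag{23}$$

**First inequality.** We have $u_1'+u_2'\ge2/(\lambda_*+\frac12+\frac23)>\frac57$, so $\Gamma'/\Gamma\ge(1+\frac57\delta)D/D'$. It suffices to show $D'\le(1+q)D$ with $q=\frac16+\frac56\delta$. Equivalently,
$$\frac{d+5}{3d+7}\le\sum_{i=1}^d\big[q(1-u_i)+u_i'-u_i\big]. \tag{24}$$
The derivative of a summand in $u_i$ is $(u_i'/u_i)^2-1-q$. By (19), $(u_i'/u_i)^2-1$ is at most $0.44$ for $d=2$, at most $0.24$ for $d=3$, and at most $0.15$ for $d\ge4$. In each case it is less than $q$. The right side of (24) is therefore smallest at $u_i=d/(d+2)$, where it equals
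$$\frac13+\frac1{d+2}\Big(\frac{10}{3(d+1)}+\frac{2d}{d+3}-\frac23\Big).$$
The bracket is at least $8/9$. For $d=2$ this is direct, and for $d\ge3$ it follows from $(2d+10/3)/(d+3)\ge14/9$. The left side of (24) is $\frac13+\frac8{3(3d+7)}\le\frac13+\frac8{9(d+2)}$. This proves (24).

**Second inequality.** Since $1-u_0'\ge2/(d+3)$, (19) gives $D'\ge D$. With $s=d+1$,
$$\frac1\Gamma\frac{\partial\Gamma^z}{\partial z}=\frac{\Gamma'}\Gamma\cdot\frac{u_0'^2}{D'}\le\Big(1+\frac2{d(d+3)}\Big)^2\frac s{(\beta s+2)((\beta-1)s+2)}.$$
For $d=2$ this is at most $1.44\cdot0.263<0.4$. In general, the last fraction is at most $1/(4\beta-2+4\sqrt{\beta(\beta-1)})<0.302$. For $d\ge3$ the bound is thus at most $(10/9)^2\cdot0.302<0.4$. This proves (23).

### A.5 End of the proof

Apply (18) at each of the $k$ path vertices. By (20) and (23), each first term is at least $-\frac17\mathbb E\Pi$. By (22) and (23), each second term is at least $-0.021\cdot0.4\,c\,\mathbb E\Pi$. Hence, for $c\le21/4$,
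$$\frac1k\frac d{dc}\log\big(c^k\mathbb E\Pi\big)\ge\frac1c-\frac17-0.0084\,c\ge\frac1{21}-0.0441>0.003 .$$
Integrating and letting $k\to\infty$ gives $m(c')\ge e^{0.003(c'-c)}m(c)$ whenever $13/4\le c<c'\le21/4$. ∎
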